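# How Many Allocations Does It Take to Hide from a Marginal Opponent Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many allocations an opponent in exact-budget Colonel Blotto must mix before its $r$-order marginals stop identifying its strategy. Split the $K\ge r+2$ battlefields as evenly as possible into $q=K-r-1$ blocks, of sizes $n_1,\dots,n_q$. The threshold is exactly $N=\frac12 n_1!\cdots n_q!$: every law with fewer than $N$ atoms is identified among all laws, and some law with $N$ atoms is not. The threshold equals the classical value $2^r$ when $K\ge 2r+2$, exceeds it otherwise, and reaches $K!/2$ when two battlefields are hidden. We classify the smallest indistinguishable pairs. For $K\le 2r+2$ they are the even and odd halves of translated products of permutation orbits. These pairs detect every continuous payoff for which the marginals are not exact, and they also detect the majoritarian payoff. For all such payoffs, learning from samples that show $r$ battlefields passes from a $T^{-1/2}$ rate to a permanent error floor at exactly $N$ atoms. The same arguments give a tight randomness bound for one-bit secret sharing and the fewest terms of a polynomial that vanishes whenever $q+1$ of its variables coincide.

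## 1 Introduction

A Blotto player who records the opponent's behavior on $r$ battlefields at a time holds the *$r$-order state* of Zhang et al. [2026]. Those authors characterize the continuous payoffs whose value this state determines against every opponent. They show that it can lose information by two constructions, a permutation orbit for $K=3$ and a paired-bit law for $K\ge2r+2$. They also note that nothing is lost against deterministic opponents.

How far from deterministic must an opponent be before something is lost? We answer this exactly for all $K$ and $r$. The two constructions turn out to be extreme cases of one family, whose members are as small as possible.

**Example 1 (Five battlefields).** Place a permutation of $(0,1,2)$ on the first three battlefields and a permutation of $(0,1)$ on the last two. Let $\mu^+$ be uniform on the six allocations whose two permutations have equal signs, and $\mu^-$ on the other six. An observer of two battlefields misses three, two of which lie in the same group. Swapping those two exchanges $\mu^+$ and $\mu^-$, so the laws have the same pairwise marginals. Our results show that no mixture of five allocations shares its pairwise marginals with another law, and that all six-against-six examples have this shape. Without the budget constraint, four allocations would suffice.

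**Contributions.** **Identification** (Section 3): the exact support threshold $N$ and the classification of the extremal pairs (Theorems 1–2). These are the main results. **Payoffs** (Section 4): the least troop count and polynomial degree $D$ at which the state fails, and a complete exactness test using only extremal pairs (Theorems 3–4). **Learning** (Section 5): a sharp transition at $N$ atoms (Theorem 5). Section 6 gives two consequences outside Blotto. Table 1 illustrates the thresholds.

Table 1: Thresholds for $K=10$ battlefields.

| Observed battlefields $r$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Block sizes | 2,2,2,2,2 | 3,3,2,2 | 4,3,3 | 5,5 | 10 |
| Atoms needed without a budget, $2^r$ | 16 | 32 | 64 | 128 | 256 |
| Atoms needed with an exact budget, $N$ | 16 | 72 | 432 | 7,200 | 1,814,400 |
| Troops or payoff degree needed, $D$ | 5 | 8 | 12 | 20 | 45 |

**Why the budget matters.** Two allocations with the same total cannot differ on just one battlefield. When few battlefields are hidden, this forces some coordinate of an indistinguishable pair to take many values. Conditioning on that coordinate leaves a problem of the same kind, so the gains multiply.

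**Related work.** On product spaces the threshold is $2^r$. Kahle [2010] proves this as a neighborliness theorem for marginal polytopes. Its counterpart for null designs is due to Frankl and Pach [1983], and Hwang [1986] describes the smallest trades. Our results for $K\ge2r+2$ are versions of these classical facts. The new range is $r+2\le K\le 2r+1$, of which the witnesses of Zhang et al. [2026] cover only $(K,r)=(3,1)$.

Bogdanov et al. [2020] prove by Fourier analysis that some share in a threshold or ramp secret sharing scheme needs a large alphabet. Lemma 2 is a variant of their theorem, and the consequence we use, that some coordinate takes at least $K/q$ values, is theirs. We iterate it to obtain a tight bound on the whole support, and then determine the equality cases.

For integer allocations, differences of indistinguishable laws correspond to polynomials in an ideal whose generators were found by Li and Li [1981]. The number $D$ is the least degree in that ideal, so Theorem 3 is essentially their result in Blotto terms. Theorem 4 uses their generators. The lowest-degree part of the ideal is a Specht module, whose sparsest vectors were determined by Liebler and Zimmermann [1995]. That corresponds to integer allocations with exactly $D$ troops. It does not settle larger budgets or real allocations, since an ideal may contain sparser polynomials in higher degree. Draisma et al. [2023] solve the all-degree problem for determinantal ideals. Their row-by-row induction has the same outline as ours, with different ingredients. To our knowledge, Theorems 1 and 2 are new in the range above.

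## 2 The identification problem

### 2.1 Opponent states

The opponent draws from a Borel law $\mu$ on
$$\mathcal Y_K(B)=\Big\{\mathbf y\in\mathbb R_+^K:\sum_i y_i=B\Big\},\qquad B>0.$$
Write $\mu_A$ for the marginal on $A\subseteq[K]$. The $r$-order state is $(\mu_A)_{|A|\le r}$. A law is *identified* if no other law on $\mathcal Y_K(B)$ has the same state. We work with one opponent type, since states that retain type labels can be treated type by type.

A payoff slice $h=u(\mathbf x,\cdot)$ is *$r$-exact* if the state determines $\int h\,d\mu$. Let $\mathcal A^{(r)}$ be the uniform closure of the sums of continuous functions of $r$ coordinates. A continuous $h$ is $r$-exact if and only if $h\in\mathcal A^{(r)}$ [Zhang et al., 2026, Theorem 1].

For $r\ge K-1$ every law is identified, so the theorems assume $1\le r\le K-2$. The auxiliary results on null measures also allow $r=0$. Put
$$q:=K-r-1 .$$
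A partition of $[K]$ into $q$ blocks is *balanced* if its block sizes $n_1,\dots,n_q$ differ by at most one. Define
$$N=N(K,q):=\frac12\prod_{\ell=1}^q n_\ell!=\frac12\prod_{j=1}^K\Big\lceil \frac jq\Big\rceil,\qquad
D=D(K,q):=\sum_{\ell=1}^q\binom{n_\ell}2=\sum_{j=1}^K\Big(\Big\lceil \frac jq\Big\rceil-1\Big).$$
The second expressions follow by dealing $1,\dots,K$ cyclically into the blocks. Exactly $r+1$ of the factors $\lceil j/q\rceil$ exceed one. Thus $N\ge2^r$, with equality if and only if $K\ge2r+2$.

### 2.2 Null measures and Turán witnesses

**Definition 1.** A finitely supported signed measure $\sigma$ on $\mathbb R^K$ is *$r$-null* if $\sigma_A=0$ whenever $|A|\le r$. In particular, its total mass is zero. It is *fixed-sum* if all its atoms have the same coordinate sum. It is *separated* if no two atoms of opposite sign differ in exactly one coordinate.

Every fixed-sum measure is separated. The *section* of $\sigma$ at $y_j=s$ is its restriction to that hyperplane, viewed on the other $K-1$ coordinates. Sections inherit the fixed-sum and separation properties.

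If $\sigma$ is $r$-null with $r\ge1$, its sections are $(r-1)$-null, because the $A$-marginal of a section is a section of $\sigma_{A\cup\{j\}}$. Taking a section therefore lowers $K$ and $r$ by one and leaves $q$ unchanged.

**Definition 2 (Turán witness).** Take a balanced partition $Q_1,\dots,Q_q$ of $[K]$ and vectors $\mathbf a,\mathbf c\in\mathbb R^K$, where $\mathbf a$ has distinct entries within each block. Let $G$ be the group of permutations preserving each block, and put $(\pi\mathbf a)_i=a_{\pi(i)}$. The associated *Turán witness* is
$$\omega=\sum_{\pi\in G}\operatorname{sgn}(\pi)\,\delta_{\mathbf c+\pi\mathbf a}.$$
It is *feasible* if its atoms lie in $\mathcal Y_K(B)$. Its *halves* are the uniform laws on its $N$ positive atoms and on its $N$ negative atoms.

The name refers to the balanced partition in Turán's theorem.

**Lemma 1.** *Every Turán witness is fixed-sum and $r$-null.*

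*Proof.* Permuting $\mathbf a$ preserves its sum. If $|A|\le r$, at least $q+1$ coordinates lie outside $A$, so two of them share a block. Composing $\pi$ with their transposition reverses its sign and leaves the $A$-coordinates of the atom unchanged. Hence $\omega_A=0$. □

Number the coordinates within each block $0,1,2,\dots$, and let $k(i)$ be the number given to $i$. The *standard witness with step $\eta$* has $\mathbf c=0$ and $a_i=\eta k(i)$. Its budget is $D\eta$, so it is feasible for $\eta=B/D$.

## 3 The smallest indistinguishable opponents

### 3.1 The support threshold

**Lemma 2 (Number of values).** *Let $\sigma\ne0$ be separated and $r$-null, and let coordinate $i$ take $m_i$ values on its atoms. Then $\sum_i1/m_i\le q$. In particular, some $m_i\ge\lceil K/q\rceil$.*

*Proof.* Regard $\sigma$ as a function on the product of the $K$ value sets, with the Euclidean norm. Let $E_i$ average over coordinate $i$. The $E_i$ are commuting orthogonal projections, so $\sigma$ is the orthogonal sum of the components
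$$\sigma^S=\prod_{i\in S}E_i\prod_{i\notin S}(I-E_i)\,\sigma,\qquad S\subseteq[K].$$
The function $\prod_{i\in S}E_i\sigma$ is a multiple of the marginal on $[K]\setminus S$. Hence $\sigma^S=0$ for $|S|>q$, and
$$\sum_i\|E_i\sigma\|_2^2=\sum_S|S|\,\|\sigma^S\|_2^2\le q\|\sigma\|_2^2 .$$
By separation, the nonzero entries on any line $L$ in direction $i$ have one sign. Therefore
$$\|E_i\sigma\|_2^2=\frac1{m_i}\sum_L\Big(\sum_{\mathbf y\in L}\sigma(\mathbf y)\Big)^2\ge\frac{\|\sigma\|_2^2}{m_i}.$$
Summing over $i$ proves the claim. □

**Proposition 1.** *A nonzero separated $r$-null measure has at least $N$ positive atoms and at least $N$ negative atoms.*

*Proof.* Fix $q$ and induct on $K$. For $K=q+1$ we have $r=0$ and $N=1$, and a nonzero measure of total mass zero has atoms of both signs.

For larger $K$, Lemma 2 gives a coordinate with at least $\lceil K/q\rceil$ nonzero sections. Each has at least $N(K-1,q)$ atoms of each sign, and $\lceil K/q\rceil N(K-1,q)=N(K,q)$. □

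**Theorem 1 (Exact identification threshold).** *Every law on $\mathcal Y_K(B)$ supported on fewer than $N$ allocations is identified by its $r$-order state among all Borel laws. There are two distinct laws, each supported on $N$ allocations, with the same state.*

*Proof.* Let $\mu$ be finitely supported, and let $\nu\ne\mu$ have the same state. Their one-dimensional marginals agree, so $\nu$ is supported on a finite grid. Thus $\mu-\nu$ is nonzero, fixed-sum and $r$-null. Its positive atoms are atoms of $\mu$, and there are at least $N$ of them by Proposition 1. The halves of a feasible witness give the second claim. □

### 3.2 The equality cases

A *signed $m$-box* is a measure
$$t\sum_{\varepsilon\in\{0,1\}^m}(-1)^{\varepsilon_1+\dots+\varepsilon_m}\,\delta_{\mathbf c+\varepsilon_1\mathbf v_1+\dots+\varepsilon_m\mathbf v_m},$$
where $t\neq0$ and the $\mathbf v_\ell$ are nonzero vectors with disjoint supports.

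**Theorem 2 (Classification).** *Let $\sigma$ be fixed-sum and $r$-null, with exactly $2N$ atoms.*

(a) *If $K\ge2r+2$, then $\sigma$ is a signed $(r+1)$-box whose edge vectors have coordinate sum zero.*

(b) *If $K\le2r+2$, then $\sigma$ is a scalar multiple of a Turán witness.*

*In particular, for $K\le2r+2$, two distinct laws with the same state, each supported on at most $N$ allocations, are the halves of a Turán witness.*

*Proof sketch.* Part (a) is the classical description of smallest trades, and it starts an induction for (b). Equality in Proposition 1 makes every section along a coordinate with $\lceil K/q\rceil$ values extremal. The difficulty is that different sections might use different partitions and different orbits.

We compare the sections through a uniformly random atom. Covariance signs show that the coordinates dependent on the chosen one form the same block in every section. This block, together with the chosen coordinate, splits off as a tensor factor. The budget identity and strict convexity then force that factor to be a single permutation orbit. Appendix A gives the complete proof. □

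Uniform weights and permutation symmetry are thus consequences of minimality.

## 4 Payoffs that detect the difference

### 4.1 Troops, degree and the hierarchy

**Theorem 3 (Troop and degree thresholds).**

(a) *For an integer budget $B$, the $r$-order state distinguishes all laws on integer allocations if and only if $B<D$.*

(b) *On $\mathcal Y_K(B)$, every polynomial of degree less than $D$ is a sum of polynomials in $r$ coordinates each.*

(c) *Some monomial of degree $D$ in $r+1$ coordinates is not $r$-exact.*

*Proof.* (a) If $B\ge D$, use the standard witness with step $1$ and add $B-D$ troops to one battlefield. Conversely, let $\sigma\neq0$ be $r$-null on integer allocations with budget $B$. We show $B\ge D(K,q)$ by induction on $K$. For $K=q+1$ there are two distinct atoms, so $B\ge1=D$. For larger $K$, Lemma 2 gives a coordinate taking some value $s\ge\lceil K/q\rceil-1$. The corresponding section gives $B-s\ge D(K-1,q)$, as required.

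(b) Let $p$ have degree at most $d$, where $1\le d<D$, and rescale so that $B=d$. For an integer allocation $\mathbf m$, the polynomial $\prod_i\binom{y_i}{m_i}$ has degree $d$, equals one at $\mathbf m$, and vanishes at the other integer allocations. There are $\binom{d+K-1}{K-1}$ such allocations, which is the dimension of the polynomials of degree at most $d$ on the simplex. So interpolation at these points is possible and unique.

The $r$-null measures on these points form the orthogonal complement of the sums $\sum_{|A|=r}\phi_A(\mathbf y_A)$. By (a) this complement is zero, so $p$ equals such a sum at every integer allocation. Interpolation in the coordinates $(\mathbf y_A,\,d-\sum_{i\in A}y_i)$ lets us take each $\phi_A$ to be a polynomial of degree at most $d$. Uniqueness extends the identity to the simplex.

(c) The monomial $\prod_iy_i^{k(i)}$ has degree $D$ and involves $K-q=r+1$ coordinates. Its integral against the standard witness is a product of nonzero Vandermonde determinants. □

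By (c), the step from order $r$ to order $r+1$ in the marginal hierarchy is strict exactly when $K\ge r+2$.

### 4.2 Extremal pairs test every continuous payoff

Theorem 1 leaves open whether a particular payoff needs more than $N$ atoms to become ambiguous. No non-exact continuous payoff does.

We use the following theorem of Li and Li [1981]. *The ideal of real polynomials in $z_1,\dots,z_K$ that vanish whenever some $q+1$ variables are equal is generated by the products*
$$\prod_{\ell=1}^q\ \prod_{\substack{i<j\\ i,j\in Q_\ell}}(z_j-z_i)\tag{1}$$
*over balanced partitions $Q_1,\dots,Q_q$.* This form also follows from Murai et al. [2022, Theorem 1.1(1)] and the dominance inclusion of Moustrou et al. [2021, Theorem 1].

**Theorem 4 (Complete test).** *A continuous slice $h$ is $r$-exact if and only if $\int h\,d\omega=0$ for every feasible Turán witness $\omega$.*

*Proof.* Necessity is Lemma 1. For sufficiency, fix $m\ge1$ and let $\Lambda_m=\mathcal Y_K(B)\cap(B/m)\mathbb Z^K$. Encode a signed measure $\sigma$ on $\Lambda_m$ by the homogeneous polynomial
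$$p_\sigma(\mathbf z)=\sum_{\mathbf y\in\Lambda_m}\sigma(\mathbf y)\,\mathbf z^{m\mathbf y/B}.$$
For $|A|=r$, we have $\sigma_A=0$ exactly when $p_\sigma$ vanishes on setting the other $q+1$ variables to one. By homogeneity, this is the same as vanishing whenever those variables are equal.

So if $\sigma$ is $r$-null, then $p_\sigma$ is a linear combination of degree-$m$ polynomials, each a monomial times a product (1). By the Vandermonde expansion, each of these encodes a feasible witness. Hence $h$ is orthogonal to every $r$-null measure on $\Lambda_m$, and therefore $h=\sum_{|A|=r}\phi_A(\mathbf y_A)$ on $\Lambda_m$.

Let $\mathbf M$ be multinomial with $m$ trials and probabilities $\mathbf y/B$, and form the Bernstein polynomial $h_m(\mathbf y)=\mathbb E\,h(B\mathbf M/m)$. The law of $\mathbf M_A$ depends polynomially on $\mathbf y_A$ alone, so $h_m\in\mathcal A^{(r)}$. Since $h_m\to h$ uniformly, $h\in\mathcal A^{(r)}$. □

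### 4.3 The majoritarian payoff

The payoff $u_{\rm maj}(\mathbf x,\mathbf y)=\mathbf 1\{|\{i:x_i>y_i\}|>K/2\}$ is discontinuous, but it has the same threshold.

**Proposition 2.** *For all budgets $b,B>0$ there are an allocation $\mathbf x\in\mathcal Y_K(b)$ and a feasible Turán witness whose halves give $\mathbf x$ winning probabilities differing by at least $1/N$.*

The proof is in Appendix B.

## 5 Learning from partial observations

Suppose the opponent makes $T$ independent draws from $\mu$. Before each draw, the learner selects $r$ battlefields, possibly using earlier observations, and sees only those coordinates. Let $\mathcal E_s$ be the class of laws supported on at most $s$ allocations. Both the allocations and their weights are unknown. Write $\|\cdot\|_1$ for the total variation norm.

**Theorem 5 (Learning transition).**

(a) *If $s<N$, there is an estimator with*
$$\sup_{\mu\in\mathcal E_s}\mathbb E\|\widehat\mu-\mu\|_1\le C_{K,r}/\sqrt T .$$
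*It therefore estimates every bounded measurable payoff at this rate, uniformly over the player's allocations.*

(b) *If $s\ge N$, let $h$ be any continuous slice outside $\mathcal A^{(r)}$, or the majoritarian slice of Proposition 2. There is $c_h>0$ such that, for every $T$, every estimator of $\int h\,d\mu$ has expected absolute error at least $c_h$ at some $\mu\in\mathcal E_s$.*

*Proof.* (a) Fix fewer than $2N$ points of the simplex. By Proposition 1, the linear map $\sigma\mapsto(\sigma_A)_{|A|=r}$ is injective on signed measures supported there. Its matrix depends only on which points agree in which coordinates, so only finitely many matrices occur. Hence there is $C=C(K,r)$ such that
$$\|\mu-\nu\|_1\le C\sum_{|A|=r}\|\mu_A-\nu_A\|_1\qquad(\mu,\nu\in\mathcal E_s).\tag{2}$$

Cycle through the $L=\binom Kr$ sets of battlefields. We may assume $T\ge L$ by enlarging the final constant. Each $\mu_A$ has at most $s$ atoms, so Cauchy–Schwarz shows that its empirical version $e_A$ satisfies $\mathbb E\|e_A-\mu_A\|_1\le\sqrt{s/\lfloor T/L\rfloor}$.

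Choose $\widehat\mu\in\mathcal E_s$ minimizing $\sum_A\|\widehat\mu_A-e_A\|_1$ to within $1/T$. This objective is semialgebraic in the data, atoms and weights, so the choice can be made measurably. The triangle inequality gives
$$\sum_A\|\widehat\mu_A-\mu_A\|_1\le2\sum_A\|e_A-\mu_A\|_1+1/T.$$
Now apply (2).

(b) Theorem 4 or Proposition 2 gives two laws in $\mathcal E_N$ with the same state and different values. They induce the same distribution of observations. Any estimator errs by at least half their gap, in expectation, under one of them. □

## 6 Two consequences outside Blotto

**Corollary 1 (Randomness in secret sharing).** *Let $1\le r<t<n$. Consider a scheme with finite alphabets that shares one bit among $n$ parties, so that any $r$ learn nothing and any $t$ reconstruct with certainty. Each secret has at least*
$$\frac12\prod_{j=1}^{t+1}\Big\lceil\frac j{t-r}\Big\rceil$$
*possible share vectors. The bound is attained for all $r$ when $n=t+1$. For threshold schemes, where $r=t-1$, it equals $(t+1)!/2$.*

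*Proof.* Restrict to $K=t+1$ parties and label the shares by real numbers. The difference of the two share distributions is $r$-null by secrecy. It is nonzero and separated by reconstruction, so Proposition 1 applies. The halves of a Turán witness attain the bound, since any $K-1$ coordinates determine the atom. □

**Corollary 2 (Shortest polynomials).** *Let $1\le q\le K-2$. A nonzero real polynomial in $K$ variables that vanishes whenever $q+1$ variables coincide has at least $n_1!\cdots n_q!$ terms, whatever its degree. The bound is attained. For $K\ge2q$, equality holds only for a scalar times a monomial times a product of generalized Vandermonde determinants $\det(z_i^{a_j})_{i,j\in Q_\ell}$ over a balanced partition.*

*Proof.* The zero set in question is a union of linear subspaces, so each homogeneous component vanishes on it. As in the proof of Theorem 4, each component encodes a fixed-sum $r$-null measure. Apply Proposition 1 and Theorem 2(b). The products (1) attain the bound. □

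**Conclusion.** An exact budget does not change the identification threshold while $K\ge2r+2$. Once at least half of the battlefields are observed, it raises the threshold from $2^r$ to half a product of factorials. Products of permutation orbits attain this threshold, are the only extremal pairs in that range, and expose every continuous payoff on which the state loses information.

**Limitations.** The threshold concerns support size and exact equality of marginals. We prove no analogue for entropy. The constant in Theorem 5(a) is not explicit and may be large, and we do not claim that the estimator is efficient. Theorem 4 decides whether the ambiguity is zero but does not measure it. The lower bounds concern payoff values and do not assert positive regret.

## A Classification of the extremal measures

### A.1 Boxes

**Lemma 3.** *A nonzero $r$-null measure has at least $2^{r+1}$ atoms. If it has exactly that many, it is a signed $(r+1)$-box.*

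*Proof.* The case $r=0$ is immediate. For $r\ge1$, choose a coordinate $j$ that is not constant on the atoms. It has at least two nonzero sections, which gives the bound by induction.

In the equality case there are exactly two sections, $\sigma'$ and $\sigma''$, and both are signed $r$-boxes. Their sum is a marginal of the original measure, so $\sigma''_A=-\sigma'_A$ for every $r$-set $A$ not containing $j$.

Let $\sigma'$ have parameters $t,\mathbf c,\mathbf v_1,\dots,\mathbf v_r$. Let $U_\ell$ be the support of $\mathbf v_\ell$, and put $U=\bigcup_\ell U_\ell$ and $\mathbf v=\sum_\ell\mathbf v_\ell$. The marginal $\sigma'_A$ vanishes unless $A$ is a transversal, meaning that it contains one element of each $U_\ell$. For a transversal,
$$\sigma'_A=t\bigotimes_{i\in A}(\delta_{c_i}-\delta_{c_i+v_i})\ne0.\tag{3}$$
The two boxes therefore have the same transversals. These determine the sets $U_\ell$: their union is $U$, and two elements of $U$ lie in different sets exactly when some transversal contains both.

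Fix a transversal $A$. By (3), after reversing edges of $\sigma''$ if necessary, its base point and edges agree with those of $\sigma'$ on $A$, and its coefficient is $-t$. Given $i\in U_\ell$, replace the element of $A\cap U_\ell$ by $i$. Formula (3) then shows that the parameters also agree at $i$.

Hence $\sigma''$ is the negative of a translate of $\sigma'$ by a vector vanishing on $U$. That vector, together with the change in coordinate $j$, is the last edge of the box. □

### A.2 Proof of Theorem 2

For $K\ge2r+2$ we have $2N=2^{r+1}$, so Lemma 3 applies. The edges of a fixed-sum box have sum zero, which proves (a).

Each such edge involves at least two coordinates. When $K=2r+2$, that is, $K=2q$, the edge supports therefore partition $[K]$ into pairs, and the box is a multiple of a Turán witness. This argument includes $K=2$, $r=0$.

For (b), fix $q$ and induct on $K\ge2q$. Let $K>2q$ and put $n=\lceil K/q\rceil\ge3$.

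*Step 0 (Setup).* Let $V_i$ be the set of values of coordinate $i$ on the atoms of $\sigma$. There are $n\cdot2N(K-1,q)$ atoms, and every nonzero section has at least $2N(K-1,q)$. Thus $|V_i|\le n$ for all $i$. Call $i$ *full* if $|V_i|=n$. A full coordinate exists by Lemma 2.

Each of the $n$ nonzero sections along a full coordinate has exactly $2N(K-1,q)$ atoms. By induction it is a multiple of a Turán witness. Its blocks have size $n-1$ or $n$, because $(n-1)q\le K-1<nq$.

Let $\mathbf Y$ be uniform on the atoms of $\sigma$. If $j$ is full, then $Y_j$ is uniform on $V_j$. Conditionally on $Y_j=s$, the other coordinates are uniform on the atoms of a witness, so:

- **(W1)** different blocks are independent;
- **(W2)** a coordinate in a block of size $m$ is uniform on $m$ values;
- **(W3)** two coordinates in the same block have strictly negative covariance.

Property (W3) is the negative covariance of sampling without replacement.

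*Step 1 (Dependent pairs).* Let $j$ be full, and suppose that $Y_i$, with $i\ne j$, is not independent of $Y_j$. By (W2), the conditional value sets of $Y_i$ are not all equal. Each has at least $n-1$ elements, so $i$ is full and $Y_i$ is uniform on $V_i$.

Each section along $j$ misses at most one value of $Y_i$. Let $d_v$ count the sections missing $v$, and put $d=\sum_vd_v$, so that $1\le d\le n$. Then
$$n\Pr[Y_i=v]=\frac{n-d}n+\frac{d-d_v}{n-1}.$$
The left side does not depend on $v$. The $n$ integers $d_v$ are therefore equal, and so all equal one.

Consequently there is a bijection $f_{ji}:V_j\to V_i$ such that, given $Y_j=s$, the variable $Y_i$ is uniform on $V_i\setminus\{f_{ji}(s)\}$.

Call two distinct full coordinates *linked* if they are dependent, and let $C(j)$ be the set of coordinates linked to $j$. We have shown that each coordinate outside $C(j)\cup\{j\}$ is independent of $Y_j$. The set $C(j)$ is nonempty, because the fixed sum gives $\sum_{i\ne j}\operatorname{Cov}(Y_i,Y_j)=-\operatorname{Var}Y_j<0$.

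*Step 2 (In every section along a full $j$, the set $C(j)$ is a union of blocks of size $n-1$).* Suppose $i\in C(j)$ and $l\notin C(j)\cup\{j\}$ share a block in some section. Since $\mathbb E[Y_l\mid Y_j]$ is constant, (W1) and (W3) give
$$\operatorname{Cov}(Y_i,Y_l)=\mathbb E\operatorname{Cov}(Y_i,Y_l\mid Y_j)<0 .$$
Step 1, applied to the full coordinate $i$, shows that $l$ is full. Being independent of $Y_j$, the variable $Y_l$ takes $n$ values in every section along $j$. But $Y_i$ takes $n-1$ values there, which contradicts (W2).

So $C(j)$ is a union of blocks. Their size is $n-1$ by (W2).

*Step 3 (The set $C(j)$ is a single block).* Let $i,l\in C(j)$ be distinct. We first show that they are linked. Otherwise $j\in C(i)$ and $l\notin C(i)\cup\{i\}$. In any section along $i$, Step 2 then puts $j$ and $l$ in different blocks, and $Y_l$ takes all $n$ of its values. By (W1), some value of $Y_j$ occurs together with every value of $Y_l$. This contradicts Step 1 for the linked pair $j,l$.

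Now suppose that $i$ and $l$ lie in different blocks of some section along $j$. Then the support of $(Y_i,Y_l)$ contains an $(n-1)\times(n-1)$ rectangle in $V_i\times V_l$. The omitted row and column contain at most two of the $n\ge3$ forbidden pairs $(s,f_{il}(s))$. So the rectangle contains a forbidden pair, which is impossible.

Thus $C(j)$ is one block of size $n-1$ in every section along $j$, for every full $j$. Fix a full $j_0$ and put $Q=C(j_0)\cup\{j_0\}$. Then $|Q|=n$, and all members of $Q$ are full and pairwise linked. Hence $C(j)=Q\setminus\{j\}$ for every $j\in Q$.

*Step 4 (Splitting off $Q$).* For $j\in Q$ and $s\in V_j$, the section at $y_j=s$ factors as $\alpha_{j,s}\otimes\beta_{j,s}$. Here $\alpha_{j,s}$ is a multiple of a one-block witness on $Q\setminus\{j\}$, and $\beta_{j,s}$ is the product of the other $q-1$ one-block witnesses. If $q=1$, this product is a scalar.

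Take distinct $i,j\in Q$. If $s'\in V_i\setminus\{f_{ji}(s)\}$, the double section at $y_j=s$, $y_i=s'$ is nonzero. Computing it in both orders shows that $\beta_{j,s}$ and $\beta_{i,s'}$ are proportional.

Since $n\ge3$, any two values of $s$ have a common admissible $s'$. All the $\beta_{j,s}$ are therefore proportional to one measure $\beta$, and
$$\sigma=\alpha\otimes\beta$$
for a signed measure $\alpha$ on $\mathbb R^Q$. This $\alpha$ has $n\cdot(n-1)!=n!$ atoms. It is fixed-sum because $\sigma$ and $\beta$ are.

*Step 5 (The factor $\alpha$ is an orbit).* Translate so that $\mathbb EY_i=0$ for $i\in Q$. Then each of these $V_i$ sums to zero, and $\sum_{i\in Q}Y_i=0$. Step 1 gives $\mathbb E[Y_i\mid Y_j=s]=-f_{ji}(s)/(n-1)$. Conditioning the budget identity on $Y_j=s$ yields
$$s=\frac1{n-1}\sum_{i\in Q\setminus\{j\}}f_{ji}(s).$$
By strict convexity,
$$s^2\le\frac1{n-1}\sum_{i\in Q\setminus\{j\}}f_{ji}(s)^2,$$
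with equality only if $f_{ji}(s)=s$ for all $i$. Sum over $j\in Q$ and $s\in V_j$. Since the $f_{ji}$ are bijections, both sides become $\sum_{i\in Q}\sum_{v\in V_i}v^2$. Equality therefore holds in every term.

It follows that the $V_i$, $i\in Q$, all equal one set $V$, and that the coordinates of each atom of $\alpha$ are distinct. As there are $n!$ atoms, they are all the orderings of $V$.

It remains to determine the weights. The section of $\alpha$ at $y_j=s$ is a multiple of a one-block witness in which every coordinate has value set $V\setminus\{s\}$. The translation vector of that witness is therefore constant, so exchanging two coordinates negates the weight of an atom. Since $n\ge3$, every transposition in $Q$ fixes some coordinate and acts within its sections. Hence $\alpha$ is alternating, and so is a multiple of a one-block witness.

The block $Q$ has size $n$, and the blocks of $\beta$ have size $n-1$ or $n$. Thus $\sigma=\alpha\otimes\beta$ is a multiple of a Turán witness, which completes the induction.

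*Step 6 (Pairs of laws).* Let $\mu\neq\nu$ have the same state and at most $N$ atoms each. By Proposition 1, $\mu-\nu$ has $N$ positive atoms, which exhaust the support of $\mu$, and $N$ negative atoms, which exhaust the support of $\nu$. The supports are therefore disjoint, and $\mu,\nu$ are the positive and negative parts of $\mu-\nu$. The last assertion of the theorem follows from (b). □

## B The majoritarian witness

*Proof of Proposition 2.* Start from the standard witness with a small step $\eta>0$. Call the $q$ coordinates with $k(i)=0$ *leaders*. On the other $r+1$ coordinates, set $c_i=0$ and $x_i=\eta k(i)$.

The remaining budgets $b-D\eta$ and $B-D\eta$ are placed on the leaders, through $\mathbf x$ and $\mathbf c$ respectively. A leader is lost against every atom if $x_i\le c_i$, and won against every atom if $x_i>c_i+K\eta$.

Let $M=\lfloor K/2\rfloor+1$. Since $K\ge3$, we have $2\le M\le K-1$. We arrange that $w$ leaders are always won and the rest always lost, where $\tau:=M-w$ lies in $[1,r+1]$.

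- If $q\ge2$, take $w=\min\{q-1,M-1\}$. Then $1\le w\le q-1$ and $\tau=\max\{M-q+1,1\}\le K-q=r+1$. Divide the player's remainder equally among $w$ leaders, and put the opponent's remainder on another leader. This works for small $\eta$.
- If $q=1$, both remainders go on the only leader. For $b\le B$ it is always lost, so $\tau=M\le r+1$. For $b>B$ and small $\eta$ it is always won, so $\tau=M-1\ge1$.

On the atoms of the resulting witness $\omega$, the payoff equals $\mathbf 1\{\sum_iW_i\ge\tau\}$, where $W_i=\mathbf 1\{y_i<\eta k(i)\}$ and $i$ runs over the non-leaders. Expand this function as a multilinear polynomial in the $W_i$.

Every monomial other than the full product depends on at most $r$ coordinates, so it integrates to zero by Lemma 1. The full product has coefficient
$$\sum_{k=\tau}^{r+1}(-1)^{r+1-k}\binom{r+1}k=(-1)^{r+1-\tau}\binom r{\tau-1}.$$

The integral of the full product factors over the blocks. A block of size $m$ contributes the determinant with columns indexed by $t=0,\dots,m-1$ and rows
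$$1,\quad \mathbf 1\{t<1\},\quad\dots,\quad\mathbf 1\{t<m-1\}.$$
Moving the first row to the bottom makes this matrix triangular with unit diagonal, so its determinant is $\pm1$.

The winning probabilities against the two halves therefore differ by $\binom r{\tau-1}/N\ge1/N$. □
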